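# Learning curves for Gaussian process regression: A continued fraction bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sollich and Halees approximated the learning curve of Gaussian process regression by a self-consistency equation, the LC approximation. We show that unrolling this equation into a continued fraction, with a factor $k+1$ inserted at depth $k$, leads to a rigorous upper bound. In operator form the bound holds for every covariance function, input distribution, noise level and sample size. It is never weaker than the Trecate–Williams–Opper bound or the averaged Riccati bound, and it is exact for the degenerate scenario in which eigenvalue approximations fail. For homogeneous covariance functions it yields explicit error estimates for LC. Finally, we use it to determine, up to an absolute constant, the largest generalization error compatible with a given eigenvalue spectrum and a moment bound on the prior variance.

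## 1 Introduction: Learning curves

The learning curve $\epsilon(n)$ of a Gaussian process (GP) is its mean squared prediction error after $n$ examples, averaged over training sets. We consider the usual matched setting. The target is drawn from a zero mean GP with covariance function $C$, the inputs $x_1,\dots,x_n$ are independent and identically distributed, and the outputs carry Gaussian noise of variance $\sigma^2>0$. Angle brackets denote averages over inputs.

Let $C(x,x')=\sum_i\lambda_i\phi_i(x)\phi_i(x')$, with $\langle\phi_i\phi_j\rangle=\delta_{ij}$, $\lambda_i>0$ and $\sum_i\lambda_i<\infty$. Put $\Lambda=\mathrm{diag}(\lambda_i)$ and let $z=z(x)$ have components $\lambda_i^{1/2}\phi_i(x)$. Then $\langle zz^T\rangle=\Lambda$ and $|z|^2=C(x,x)$. The posterior variance at $x$ is $z^T\mathcal Rz$, where, with $z_l=z(x_l)$,

$$
\mathcal R=\Big(I+\sigma^{-2}\sum_{l=1}^n z_lz_l^T\Big)^{-1},\qquad\text{so that}\qquad \epsilon(n)=\mathrm{tr}\,\Lambda\langle\mathcal R\rangle. \tag{1}
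$$

The standard predictions for (1) involve the function $E(\eta)=\sum_i(\lambda_i^{-1}+\eta)^{-1}$. Opper and Vivarelli (1999) proved the lower bound $\epsilon_{\rm OV}=E(n/\sigma^2)$. Sollich (1999) and Sollich and Halees (2002) derived the approximations

$$
\epsilon_{\rm LC}=E\Big(\frac{n}{\sigma^2+\epsilon_{\rm LC}}\Big),\qquad\qquad
\epsilon_{\rm UC}=E(\eta)\ \text{ with }\ \sigma^2\eta+\int_0^\eta E=n. \tag{2}
$$

LC was the more accurate in their simulations, but its derivation neglects correlations and gives no error estimate. Their attempt to restore these correlations produced infinitely many coupled averages. They also solved a *degenerate* scenario, with discrete inputs whose outputs are uncorrelated. It showed that the eigenvalues alone determine neither the learning curve nor any nontrivial upper bound on it.

Formulas of LC type have since been proved under concentration assumptions on the eigenfunctions (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Our aim is a rigorous counterpart of LC that needs no such assumptions. We derive it in Section 2 and compare it with earlier bounds in Section 3. Section 4 estimates the error of LC, and Section 5 finds the worst learning curve for a given spectrum.

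## 2 A continued fraction for the learning curve

We start with the effect of one example on a prior of covariance $\Theta$, where $\Theta$ is positive, bounded and boundedly invertible. The average posterior covariance and the corresponding gain in precision are

$$
U(\Theta)=\big\langle(\Theta^{-1}+\sigma^{-2}zz^T)^{-1}\big\rangle=\Theta-\Big\langle\frac{\Theta zz^T\Theta}{\sigma^2+z^T\Theta z}\Big\rangle,
\qquad J(\Theta)=U(\Theta)^{-1}-\Theta^{-1}.
$$

Define a continued fraction (CF) by

$$
\Gamma_n=I,\qquad \Gamma_k=\Big[I+(n-k)\,J\big((k+1)\Gamma_{k+1}\big)\Big]^{-1},\quad k=n-1,\dots,0. \tag{3}
$$

Each step requires an average over one input only. Write $A\preceq B$ if $B-A$ is positive semidefinite.

**Main result.** *For every covariance function, input distribution, $\sigma^2>0$ and $n\ge1$,*

$$
\langle\mathcal R\rangle\preceq\Gamma_0,\qquad\text{and hence}\qquad \epsilon(n)\le\epsilon_{\rm CF}(n):=\mathrm{tr}\,\Lambda\Gamma_0. \tag{4}
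$$

*Equality holds in every degenerate scenario, whatever its prior variances and input probabilities.*

Since (4) is an operator inequality, it also bounds the average error at each test input by $z^T\Gamma_0z$.

The derivation expands $\mathcal R$ according to the number of training inputs on which each term depends. Expansions of this kind underlie the augmented space continued fractions of Mookerjee (1973) and the truncated resolvent bounds of Landim et al. (2004). The step specific to our problem is to drop a symmetry constraint, after which the whole hierarchy can be solved.

We use the following standard variational identity. If $A$ is a random symmetric operator, bounded below by a positive constant and with integrable norm, then

$$
w^T\langle A^{-1}\rangle^{-1}w=\min_{h:\ \langle h\rangle=w}\langle h^TAh\rangle, \tag{5}
$$

the minimum being over random vectors. The minimizer is $h=A^{-1}\langle A^{-1}\rangle^{-1}w$, because $Ah$ is then constant and the cross term with any zero mean perturbation vanishes. Applied to one example, (5) gives

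$$
w^TJ(\Theta)w=\min_{g:\ \langle g\rangle=0}\Big\langle\sigma^{-2}\big(z^T(w+g)\big)^2+g^T\Theta^{-1}g\Big\rangle. \tag{6}
$$

In particular $0\preceq J\preceq\sigma^{-2}\Lambda$. All inverses in (3) therefore exist, and $\Gamma_k\preceq I$.

Now apply (5) to $A=\mathcal R^{-1}$. The minimizer $f$ is a bounded symmetric function of $x_1,\dots,x_n$. It has a Hoeffding (1948) decomposition

$$
f=\sum_{S\subseteq\{1,\dots,n\}}f_{|S|}(x_S),\qquad f_0=w,
$$

in which $f_k$ is symmetric and has zero mean in each of its $k$ arguments. Terms with different $S$ are orthogonal. Conditionally on $x_l$, so are the terms of

$$
z_l^Tf=\sum_{S\not\ni l}z_l^T\big[f_{|S|}(x_S)+f_{|S|+1}(x_S,x_l)\big].
$$

Writing $f_k=f_k(x_1,\dots,x_k)$ and counting terms, we find that $\langle f^T\mathcal R^{-1}f\rangle$ equals

$$
\mathcal F=\sum_{k=0}^n\binom nk\Big\langle|f_k|^2+(n-k)\sigma^{-2}\big(z_{k+1}^T(f_k+f_{k+1})\big)^2\Big\rangle. \tag{7}
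$$

We bound this from below without using the symmetry of the $f_k$. Let $\mathcal F_k$ be the $k$-th summand, and put $a_k=\binom nk\langle f_k^T\Gamma_k^{-1}f_k\rangle$. Since $\binom n{k+1}=\binom nk\frac{n-k}{k+1}$,

$$
a_{k+1}=\binom nk(n-k)\big\langle f_{k+1}^T[(k+1)\Gamma_{k+1}]^{-1}f_{k+1}\big\rangle.
$$

Fix $x_1,\dots,x_k$ and apply (6) to the average over $x_{k+1}$, with $f_k$ and $f_{k+1}$ in the roles of $w$ and $g$. This gives

$$
\mathcal F_k+a_{k+1}\ge a_k\qquad(k<n). \tag{8}
$$

As $\mathcal F_n=a_n$, summing over $k$ yields $w^T\langle\mathcal R\rangle^{-1}w=\mathcal F\ge a_0=w^T\Gamma_0^{-1}w$. Inversion reverses the operator order, and (4) follows.

For the equality statement, write the minimizer of (6) at $\Theta=(k+1)\Gamma_{k+1}$ as $g=A_k(x)w$. The operator $A_k(x)$ is uniformly bounded and has zero mean. The functions

$$
f_k^\circ=A_{k-1}(x_k)\cdots A_0(x_1)\,w \tag{9}
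$$

have zero mean in each argument and give equality in (8). For them, $\mathcal F=w^T\Gamma_0^{-1}w$.

In a degenerate scenario the input $x^\alpha$ has probability $p_\alpha$, and $z(x^\alpha)$ points along the $\alpha$-th axis. All $\Gamma_k$ and $A_k(x)$ are then diagonal. The $\alpha$-th entry of $A_k(x)$ depends only on whether $x=x^\alpha$, so it is a multiple of $1_{x=x^\alpha}-p_\alpha$. The functions (9) are therefore symmetric. They form the Hoeffding components of a trial function in (5), which gives $\langle\mathcal R\rangle^{-1}\preceq\Gamma_0^{-1}$ and completes the proof.

The same calculation supplies a lower bound. Trial functions with $f_k=0$ for $k\ge2$ are automatically symmetric, and minimizing (7) over $f_1$ by means of (6) gives

$$
\langle\mathcal R\rangle\succeq\big[I+nJ(\Theta')\big]^{-1},\qquad \Theta'=\big(I+(n-1)\sigma^{-2}\Lambda\big)^{-1}. \tag{10}
$$

Because $J\preceq\sigma^{-2}\Lambda$, this is always at least as strong as the OV bound.

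## 3 Comparisons with existing bounds

The upper bound of Ferrari-Trecate, Williams and Opper (1999) is

$$
\epsilon_{\rm TWO}=\sum_i\lambda_i\Big(1-\frac{n\lambda_i}{\gamma_i}\Big),\qquad \gamma_i=(n-1)\lambda_i+\sigma^2+\langle C(x,x)\phi_i^2(x)\rangle.
$$

Suppose that

$$
\langle C(x,x)\,zz^T\rangle\preceq c\,\Lambda, \tag{11}
$$

which holds in particular when $C(x,x)\le c$. Then

$$
\epsilon_{\rm TWO}\le E\big(n/(\sigma^2+c)\big)\le(1+c/\sigma^2)\,\epsilon_{\rm OV}. \tag{12}
$$

The second expression is the general upper bound of Ayme and Loureiro (2025). The third is that of Mourtada and Rosasco (2022, Lemma 2).

A different bound comes from Kalman filtering with randomly chosen sensors. Concavity of the covariance update gives the averaged Riccati bound $\langle\mathcal R\rangle\preceq U^n(I)$, where $U^n$ is the $n$-fold iterate (Sinopoli et al., 2004; Gupta et al., 2006).

The continued fraction is always at least as tight as all of these:

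$$
\epsilon_{\rm CF}\le\epsilon_{\rm TWO},\qquad \Gamma_0\preceq U^n(I). \tag{13}
$$

To prove the first inequality, let $Z$ stand for either $zz^T$ or $zz^T-\Lambda$. If $g$ is the minimizer in (6), then for any vector $\xi$,

$$
\xi^T\Lambda w=\big\langle(\xi^Tz)\,z^T(w+g)\big\rangle-\langle\xi^TZg\rangle.
$$

By the Cauchy–Schwarz inequality, its square is at most $\xi^T[\sigma^2\Lambda+\langle Z\Theta Z\rangle]\xi$ times $w^TJ(\Theta)w$. Now use $v^T\Gamma_kv=\sup_w(v^Tw)^2/(w^T\Gamma_k^{-1}w)$ and split $v^Tw=(v-\Lambda\xi)^Tw+\xi^T\Lambda w$. A second application of Cauchy–Schwarz gives

$$
v^T\Gamma_kv\le|v-\Lambda\xi|^2+\frac{1}{n-k}\,\xi^T\big[\sigma^2\Lambda+(k+1)\langle Z\Gamma_{k+1}Z\rangle\big]\xi. \tag{14}
$$

Take $k=0$, $Z=zz^T-\Lambda$, $v$ the $i$-th unit vector and $\xi=nv/\gamma_i$. Replacing $\Gamma_1$ by $I$ gives $(\Gamma_0)_{ii}\le1-n\lambda_i/\gamma_i$, as required. The first level of (3) thus already contains the TWO bound.

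For the second inequality, use the functions (9) to form

$$
h_l=\sum_{S\subseteq\{1,\dots,l\}}f^\circ_{|S|}(x_S),
$$

listing the arguments in order of increasing index. This is a martingale with $h_0=w$. Applying (5) to the average over $x_l$ gives

$$
\big\langle h_l^T\Theta^{-1}h_l+\sigma^{-2}(z_l^Th_l)^2\big\rangle\ge\big\langle h_{l-1}^TU(\Theta)^{-1}h_{l-1}\big\rangle.
$$

Iterating downwards from $l=n$ and $\Theta=I$,

$$
w^T[U^n(I)]^{-1}w\le\langle|h_n|^2\rangle+\sigma^{-2}\sum_l\langle(z_l^Th_l)^2\rangle.
$$

By orthogonality, the right hand side is (7), evaluated on (9), with the weight $(n-k)\binom nk=(k+1)\binom n{k+1}$ reduced to $\binom n{k+1}$. It is therefore at most $w^T\Gamma_0^{-1}w$, which proves (13).

## 4 How accurate is the LC approximation?

Call a scenario *homogeneous* if, for each distinct eigenvalue, the sum of $\phi_i^2(x)$ over its eigenfunctions is independent of $x$. Examples are the periodic stationary covariance functions with uniform inputs simulated by Sollich and Halees, and dot product covariance functions with uniform inputs on a sphere.

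If $\Theta=\mathrm{diag}(\theta_i)$ is a function of $\Lambda$, then $z^T\Theta z=\mathrm{tr}\,\Lambda\Theta$ in such a scenario. It follows that $J(\Theta)$ is again a function of $\Lambda$, with entries

$$
J_{ii}=\frac{\lambda_i}{\sigma^2+\mathrm{tr}\,\Lambda\Theta-\lambda_i\theta_i}. \tag{15}
$$

In terms of $g_{k,i}=\lambda_i(\Gamma_k)_{ii}$ and $\epsilon_k=\sum_ig_{k,i}$, the main result becomes

$$
\epsilon(n)\le\epsilon_0,\qquad
\frac1{g_{k,i}}=\frac1{\lambda_i}+\frac{n-k}{\sigma^2+(k+1)(\epsilon_{k+1}-g_{k+1,i})},\qquad g_{n,i}=\lambda_i. \tag{16}
$$

This involves only the eigenvalues and the noise level. In particular,

$$
\epsilon_k\le E\Big(\frac{n-k}{\sigma^2+(k+1)\epsilon_{k+1}}\Big). \tag{17}
$$

LC is the fixed point obtained by freezing the coefficients in (17) at $k=0$. The Riccati recursion, for its part, becomes $g_i\mapsto g_i-g_i^2/(\sigma^2+\sum_jg_j)$. This is UC before $n$ is made continuous, and by (13) it never lies below (16).

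We now consider the two regimes of the learning curve. In the asymptotic regime, $\delta=\epsilon_{\rm OV}/\sigma^2$ is small. *For every homogeneous scenario with $n\ge4$ and $\delta\le1/8$,*

$$
\Big|\frac{\epsilon(n)}{\epsilon_{\rm LC}(n)}-1\Big|\le11\delta^2+\frac1{n-1}+2^{1-m}\,\frac{\mathrm{tr}\,\Lambda}{\sigma^2},
\qquad m=\Big\lfloor\min\Big(\frac1{4\delta},\frac n2\Big)\Big\rfloor. \tag{18}
$$

The proof uses only that $E(\eta)$ decreases and $\eta E(\eta)$ increases. Put $y=\epsilon_{\rm LC}/\sigma^2$ and $y_k=\epsilon_k/\sigma^2$. From (2) and (17),

$$
\delta\le y\le\delta(1+y),\qquad y_k\le\frac{n\delta}{n-k}\big(1+(k+1)y_{k+1}\big).
$$

For $k<m$ this gives $y_k\le2\delta+y_{k+1}/2$, so that $y_2\le4\delta+2^{2-m}\,\mathrm{tr}\,\Lambda/\sigma^2$. For $k=1$ it gives $y_1\le\delta+\delta/(n-1)+8\delta y_2/3$. By (17) at $k=0$,

$$
\epsilon/\epsilon_{\rm LC}\le\max\{1,(1+y_1)/(1+y)\},
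$$

and the upper half of (18) follows.

For the lower half, insert (15) into (10). We have $\mathrm{tr}\,\Lambda\Theta'\ge\sigma^2\delta$ and $\lambda_i\theta_i'\le\sigma^2/(n-1)$. Hence $\epsilon\ge E(n/(\sigma^2u))$ with $u=1+\delta-1/(n-1)$, and

$$
\epsilon/\epsilon_{\rm LC}\ge u/(1+y)\ge u(1-\delta)\ge1-\delta^2-1/(n-1).
$$

The absence of a term linear in $\delta$ from (18) shows that LC captures the first correction to the OV bound. Some term like the last one is unavoidable. In the degenerate scenario with $d\ge2$ equivalent inputs and fixed $n\ge8d$, $\epsilon_{\rm LC}$ tends to zero with $\sigma^2$ while $\epsilon$ does not.

The continued fraction also controls the initial regime $\epsilon\gg\sigma^2$, where there is no small parameter. *Consider a homogeneous scenario with $\lambda_i\sim Ai^{-r}$, $r>1$, and put $\beta=1-1/r$. Then, for any fixed $\sigma_0>0$,*

$$
\limsup_{n\to\infty}\ \sup_{0<\sigma\le\sigma_0}\frac{\epsilon(n)}{\epsilon_{\rm LC}(n)}\le\kappa_r:=\prod_{k\ge1}k^{\beta^k}. \tag{19}
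$$

To see this, note that comparison with an integral gives $E(\eta)\sim B\eta^{-\beta}$ for some $B>0$. For $k<m=\lfloor\sqrt n\rfloor$, the arguments of $E$ in (17) and in the LC equation tend to infinity uniformly in $k$ and $\sigma$. With $L_k=\ln\max(1,\epsilon_k/\epsilon_{\rm LC})$ we therefore have, uniformly,

$$
L_k\le\beta\ln(k+1)+\beta L_{k+1}+o(1).
$$

Also $\epsilon_m\le\mathrm{tr}\,\Lambda$ and $\epsilon_{\rm LC}\ge E(n/\epsilon_{\rm LC})$, which together imply $L_m=O(\ln n)$. Iteration gives $L_0\le\sum_k\beta^k\ln k+o(1)$, which is (19).

By comparison, (2) shows that in the noise-free limit $\epsilon_{\rm UC}/\epsilon_{\rm LC}\to r^{r-1}$, because $\int_0^\eta E\sim r\eta E(\eta)$. The weights $\beta^k$ have total mass $r-1$ and, once normalized, mean $r$. Jensen's inequality thus gives $\kappa_r<r^{r-1}$ for every $r>1$, so the rigorous bound lies strictly below UC. For the periodic Ornstein–Uhlenbeck process in one dimension, $r=2$ and the factor is Somos' constant $\kappa_2\approx1.662$, against $2$ for UC.

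## 5 How good can upper bounds be?

We now drop homogeneity. The eigenvalues alone then permit no nontrivial upper bound, but by (12) one further number, the constant $c$ in (11), is enough. Ayme and Loureiro (2025) used a degenerate scenario to show that their bound is sharp at large noise, and remarked that it may be loose at small noise. The continued fraction gives the correct order at all noise levels. Put

$$
\epsilon_{\rm M}(n)=\sum_i\lambda_i(1-\lambda_i/c)^n.
$$

*There is an absolute constant $K$ such that, for every scenario obeying (11), every $\sigma^2>0$ and every $n\ge1$,*

$$
\epsilon(n)\le K\,[\epsilon_{\rm OV}(n)+\epsilon_{\rm M}(n)]. \tag{20}
$$

The proof, in Appendices A and B, iterates (14) through all levels of (3).

Up to the value of $K$, (20) is optimal *for each spectrum separately*. Taking the trace of (11) shows that $\mathrm{tr}\,\Lambda\le c$. We can therefore form a degenerate scenario with prior variance $c$ and input probabilities $\lambda_i/c$, giving any remaining probability to an input of zero variance. Its learning curve is

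$$
\epsilon_{\rm Deg}(n)=\sum_i\lambda_i\Big\langle\frac{\sigma^2}{\sigma^2+c\,n_i}\Big\rangle,\qquad n_i\sim\mathrm{Bin}(n,\lambda_i/c).
$$

The events $n_i=0$ contribute $\epsilon_{\rm M}$, and Jensen's inequality gives $\epsilon_{\rm Deg}\ge\epsilon_{\rm OV}$. Hence

$$
\epsilon_{\rm Deg}(n)\le\sup\epsilon(n)\le2K\epsilon_{\rm Deg}(n), \tag{21}
$$

where the supremum is over all scenarios with the given $\Lambda$ and $c$. The same $n$ appears on both sides, so even exponentially small errors are determined up to a constant factor.

The gain over earlier bounds can be arbitrarily large. For $\lambda_i=2^{-i}$, $C(x,x)=1$ and $\sigma^2\to0$, the TWO bound is of order $(\ln n)/n$, whereas (20) is of order $1/n$. Matrix Chernoff inequalities (Tropp, 2012) also produce coupon collector exponents, but they control the smallest eigenvalue at the cost of a dimension factor. In (20) each mode enters with its own weight and its own exponent.

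A constant in (21) is necessary. Take $z=(e_0\pm e_\alpha)/\sqrt2$, with orthonormal $e_0,\dots,e_d$ and with the sign and $\alpha\in\{1,\dots,d\}$ uniformly random. As $d\to\infty$, the components $\alpha\ge1$ act as independent noise. In this limit and for $\sigma^2\to0$, one finds $\epsilon(n)=\frac12+\frac1{2(n+1)}$. This exceeds $\epsilon_{\rm Deg}(n)=\frac12+2^{-n-1}$ for all $n\ge2$.

## 6 Conclusion

We have replaced the LC equation by a continued fraction that bounds every GP learning curve from above and reproduces the degenerate scenario exactly. For homogeneous scenarios it gives an explicit error estimate for LC in the asymptotic regime and, for power law spectra, a bound on $\epsilon/\epsilon_{\rm LC}$ that persists at zero noise. Under the moment condition (11), it determines the worst learning curve for each spectrum up to an absolute constant.

Several questions remain. We have not optimized $K$, and we do not claim that $\kappa_r$ is attained. Nor is $\epsilon_{\rm CF}$ close to $\epsilon$ in every scenario: it cannot distinguish two homogeneous scenarios with the same spectrum. The only loss in its derivation comes from dropping the symmetry of the $f_k$ in (7), so restoring this symmetry at the first few levels is a natural route to sharper bounds.

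## Appendix A: Two inequalities for products of random matrices

Here $\Lambda$ is a finite matrix and (11) holds with $c=1$. We write $\|\cdot\|$ for the Frobenius norm and $Z_1,Z_2,\dots$ for independent copies of $Z$.

**Uncentred products.** Let $Z=zz^T$. Let $h_0,\dots,h_k$ be non-negative non-increasing functions on $(0,1]$, and put $D_j=(h_j(\Lambda)\Lambda^{-1})^{1/2}$. We claim that

$$
\big\langle\|\Lambda^{1/2}D_0Z_1D_1\cdots D_{k-1}Z_k\,h_k(\Lambda)^{1/2}\|^2\big\rangle\le\sum_i\lambda_i\prod_{j=0}^kh_j(\lambda_i). \tag{22}
$$

For $k=0$ this is an identity, so let $k\ge1$. Put $\hat z=z/|z|$ and let $\mu$ be the input distribution weighted by $|z|^4$. Then $\int\hat z\hat z^Td\mu\preceq\Lambda$, and the left hand side of (22) is

$$
\int\big(\hat z_1^Th_0(\Lambda)\hat z_1\big)\prod_{j=1}^{k-1}\big(\hat z_j^TD_j\hat z_{j+1}\big)^2\,\big(\hat z_k^Th_k(\Lambda)\hat z_k\big)\,d\mu^{\otimes k}. \tag{23}
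$$

For a function $u\ge0$ of the input and a non-increasing $a\ge0$ on $[0,\infty)$, write $u\prec a$ if

$$
\int\chi u\,d\mu\le\int_0^{\mu(\chi)}a\qquad\text{for all }0\le\chi\le1,\quad\text{where }\mu(\chi)=\int\chi\,d\mu.
$$

The Hardy–Littlewood inequality and Hardy's lemma (Bennett and Sharpley, 1988, Ch. 2) give

$$
u\prec a,\ \ u'\prec a'\quad\Longrightarrow\quad\int uu'\,d\mu\le\int_0^\infty aa'. \tag{24}
$$

Starting at zero, lay out consecutive intervals of lengths $\lambda_i$, in increasing order of $\lambda_i$. Let $h_j^*$ equal $h_j(\lambda_i)$ on the interval belonging to $\lambda_i$, and zero beyond the last interval. The numbers $\int\chi\hat z_i^2d\mu$, with $\hat z_i$ the $i$-th component, lie in $[0,\lambda_i]$ and sum to $\mu(\chi)$. Therefore $\hat z^Th_j(\Lambda)\hat z\prec h_j^*$.

Let $P_j$ be the integral operator with kernel $(\hat z^TD_j\hat z')^2$. This kernel is symmetric and non-negative, and $P_j1\le\hat z^Th_j(\Lambda)\hat z$. Bounding either $\chi$ or $\chi'$ by one gives

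$$
\int\chi'P_j\chi\,d\mu\le\int_0^{\min(\mu(\chi),\mu(\chi'))}h_j^*,
$$

that is, $P_j\chi\prec h_j^*1_{[0,\mu(\chi)]}$. By symmetry and (24), $u\prec a$ then implies $P_ju\prec h_j^*a$. Applying this to (23) from right to left, and using (24) once more at the end, proves (22).

**Centred products.** Let $Z=zz^T-\Lambda$ and assume all $\lambda_i<1$. Then $\langle Z^2\rangle\preceq V:=\Lambda-\Lambda^2$. For $k\ge1$ and complex diagonal matrices $G_0,\dots,G_k$, put

$$
M=\big\langle\|G_0Z_1(V^{-1/2}G_1)Z_2\cdots(V^{-1/2}G_{k-1})Z_kG_k\|^2\big\rangle.
$$

With $\|\cdot\|_\infty$ the operator norm, we have for each $j$

$$
M\le\mathrm{tr}(V|G_j|^2)\prod_{l\ne j}\|G_l\|_\infty^2. \tag{25}
$$

To prove this, normalize the $G_l$ with $l\ne j$ to have norm one. Let $L$ and $L'$ be the products to the left and right of the factor containing $G_j$; they are independent, and one of them is absent if $j=0$ or $j=k$. Average from the outside inwards, using $\langle ZXZ\rangle\preceq V$ whenever $0\preceq X\preceq I$. This gives $\langle L^*L\rangle\preceq V$ and $\langle L'L'^*\rangle\preceq V$, and (25) follows.

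For fixed $G_k$, the product is a multilinear function of $G_0,\dots,G_{k-1}$ with values in a Hilbert space. By (25) its norm is at most $\|G_k\|_\infty$ when any one argument is measured in $L^2$, with weights $V_{ii}$, and the others in $L^\infty$. The multilinear Riesz–Thorin theorem (Bergh and Löfström, 1976, Theorem 4.4.1) extends such a bound to convex combinations of the reciprocal exponents. Taking all exponents equal to $2k$ gives

$$
M\le\|G_k\|_\infty^2\prod_{j<k}\big(\mathrm{tr}\,V|G_j|^{2k}\big)^{1/k}. \tag{26}
$$

## Appendix B: Proof of the worst case bound

We prove (20), writing $K$ for absolute constants that may change from line to line. Rescale so that $c=1$. Truncating $z$ to finitely many components preserves (11), and the truncated errors converge to $\epsilon(n)$ by dominated convergence. We may thus take $\Lambda$ finite.

Three cases are immediate. If $\sigma^2\ge1$, use (12). If $n=1$, then $\epsilon_{\rm TWO}\le\sum_i\lambda_i(1-\lambda_i/(1+\sigma^2))\le\epsilon_{\rm M}+\epsilon_{\rm OV}$. If some $\lambda_i=1$, then $z=\pm1$ is a scalar and $\epsilon=\epsilon_{\rm OV}$. So assume $\sigma^2<1$, $n\ge2$ and all $\lambda_i<1$.

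Choose functions $t_0,\dots,t_{n-1}$ and set

$$
D_k=t_k(\Lambda)\Lambda^{-1},\qquad S_k^2=(I-t_k(\Lambda))^2+\frac{\sigma^2}{n-k}\,t_k(\Lambda)^2\Lambda^{-1},\qquad S_n=I.
$$

With $\xi=D_kv$, (14) reads $\Gamma_k\preceq S_k^2+\frac{k+1}{n-k}D_k\langle Z\Gamma_{k+1}Z\rangle D_k$. Iterating and using (4), we obtain for either choice of $Z$

$$
\epsilon(n)\le\sum_{k=0}^n\binom nk^{-1}\big\langle\|\Lambda^{1/2}D_0Z_1D_1\cdots D_{k-1}Z_kS_k\|^2\big\rangle, \tag{27}
$$

where the term $k=0$ is $\mathrm{tr}\,\Lambda S_0^2$.

**Step 1: A slightly weaker exponent.** We first show that

$$
\epsilon(n)\le K\Big[\epsilon_{\rm OV}+\sum_i\lambda_i(1+\lambda_i)^{-n}\Big]. \tag{28}
$$

Take $Z=zz^T$ and, for $0\le k\le n$,

$$
b_k=k+1+\sqrt{k+1},\qquad B_k=\max\{(n-k)\lambda,b_k\},\qquad t_k(\lambda)^2=(n-k)\lambda/B_k.
$$

Both $t_k^2/\lambda$ and $S_k^2$ are non-increasing in $\lambda$. By (22) and (27), $\epsilon\le\sum_i\lambda_iF(\lambda_i)$, where

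$$
F(\lambda)=\sum_{k=0}^n\rho_k\Big[(1-t_k)^2+\frac{\sigma^2}{B_k}\Big],\qquad\rho_k=\prod_{l<k}\frac{l+1}{B_l}.
$$

Since $1+u\ge2^u$ on $[0,1]$,

$$
\rho_{j+s}\le\rho_j\,2^{-s/\sqrt{j+s}}\qquad(s\ge1). \tag{29}
$$

In particular $\sum_k\rho_k\le K$. Also $B_k\ge((n-k)\lambda+k+1)/2\ge(n\lambda+1)/2$. The noise part of $F$ is therefore at most $K\sigma^2/(\sigma^2+n\lambda)$, which accounts for $\epsilon_{\rm OV}$ in (28).

It remains to show that $\sum_k\rho_k(1-t_k)^2\le K(1+\lambda)^{-n}$. Let $j$ be the first index with $t_j<1$. If $j=0$, then $n\lambda<2$ and the claim is clear.

If $j\ge1$, then $(n-j+1)\lambda\ge b_{j-1}$, so $n-j+1\ge j$. For $k=j+s$ it follows that

$$
t_k\ge t_k^2\ge\frac{n-k}{n-j+1}\cdot\frac j{k+1}\ge1-\frac{2(s+1)}j.
$$

Put $\pi_k=\binom nk\lambda^k$, so that $\rho_j=1/\pi_j$. The factor in (29) is at most $2^{-s/\sqrt{2j}}$ for $s\le j$ and at most $2^{-\sqrt{s/2}}$ for $s>j$. Its sum against $(s+1)^2$ is thus at most $Kj^{3/2}$, and

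$$
\sum_k\rho_k(1-t_k)^2\le\frac K{\sqrt j\,\pi_j}.
$$

Finally consider the ratio $\pi_{k+1}/\pi_k=(n-k)\lambda/(k+1)$. For $k<j$ it is at least $1+j^{-1/2}$. For $k\ge j$ it is at most $b_j/(k+1)$. With $u=\sqrt{j+1}$, the latter is at most $1+1/u$, and at most $1-1/(u+2)$ once $k\ge j+2u$. Summing geometric series gives $(1+\lambda)^n=\sum_k\pi_k\le K\sqrt j\,\pi_j$, which proves (28).

**Step 2: When the weaker exponent suffices.** Let $H=\{i:\lambda_i>1/n\}$. Since $(1-1/n)^n\ge1/4$ and $\sigma^2<1$,

$$
\sum_{i\notin H}\lambda_i\le4\epsilon_{\rm M},\qquad\sigma^2|H|/n\le2\epsilon_{\rm OV}. \tag{30}
$$

If $H$ is empty, (20) follows from $\epsilon\le\mathrm{tr}\,\Lambda$. Otherwise let $p=\min_{i\in H}\lambda_i$, and suppose first that $p\le1/(2\sqrt n)$.

For $\lambda_i\le n^{-1/2}$ we have $(1+\lambda_i)^{-n}\le4(1-\lambda_i)^n$. The remaining modes contribute at most $e^{1/2-\sqrt n}$ to the sum in (28), while

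$$
\epsilon_{\rm M}\ge p(1-p)^n\ge n^{-1}e^{-\sqrt n/2-1/4}.
$$

Their contribution is therefore at most $K\epsilon_{\rm M}$, and (28) implies (20).

**Step 3: The case $p>1/(2\sqrt n)$.** Now take $Z=zz^T-\Lambda$. Let $\Pi$ project onto the modes in $H$, and define

$$
q_k=\binom nkp^k(1-p)^{n-k},\qquad Q_k=\sum_{j\ge k}q_j,\qquad\ell(\lambda)=\frac\lambda{1-\lambda}.
$$

Choose $t_k(\Lambda)=(Q_{k+1}/Q_k)\Pi$. As $1/(n-k)\le(k+1)/n$ for $k<n$, we have for all $k\le n$

$$
S_k^2\preceq(q_k/Q_k)^2\,\Pi+Y_k^2,\qquad Y_k^2=I-\Pi+\frac{(k+1)\sigma^2}n\,\Pi\Lambda^{-1}.
$$

By (30), $\mathrm{tr}\,\Lambda Y_k^2\le4(k+1)(\epsilon_{\rm M}+\epsilon_{\rm OV})$.

Let $M_k(G)$ be the quantity $M$ of Appendix A with $G_0^2=\Pi\Lambda^{-1}$, with $G_j^2=\Pi\,\ell(\Lambda)^{-1}$ for $0<j<k$, and with $G_k=G$. Put $M_0(G)=\mathrm{tr}\,\Lambda G^2$. Then (27) gives

$$
\epsilon(n)\le\sum_k\binom nk^{-1}Q_k^2M_k(Y_k)+\sum_k\binom nk^{-1}q_k^2M_k(\Pi). \tag{31}
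$$

For the first sum, (25) with $j=k\ge1$ gives $M_k(Y_k)\le(1-p)^{-1}\ell(p)^{-k}\,\mathrm{tr}\,\Lambda Y_k^2$. It thus suffices to show that

$$
\sum_{k\ge1}(k+1)\omega_k\le K(1-p),\qquad\omega_k=\frac{Q_k^2}{\binom nk\ell(p)^k}=\frac{q_0Q_k^2}{q_k}. \tag{32}
$$

If $p\ge1/2$, the union bound $Q_k\le\binom nkp^k$ gives $\omega_k\le(1-p)^k$, and (32) follows. If $p<1/2$, let $m=\lfloor np/2\rfloor$. For $1\le k\le m$ we have $q_k/q_0\ge(np/k)^k\ge2^k$, so $\omega_k\le2^{-k}$. The ratio $Q_k/q_k$ decreases with $k$, because $q_{k+1}/q_k$ does. Hence $\omega_k\le2^{-m}Q_k$ for $k\ge m$. Since $\sum_k(k+1)Q_k\le(np+2)^2$, (32) holds in this case too.

For the second sum in (31) we use the binomial identity

$$
\sum_k\frac{q_k^2}{\binom nk\ell(\lambda)^k}=(1-\lambda)^n\Big(1+\frac{(\lambda-p)^2}{\lambda(1-\lambda)}\Big)^n. \tag{33}
$$

If $p\ge1/4$, then $|H|\le4$, and (25) with $j=0$ gives $M_k(\Pi)\le4p\,\ell(p)^{-k}$. This also holds for $k=0$. By (33) with $\lambda=p$, the sum is at most $4p(1-p)^n\le4\epsilon_{\rm M}$.

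If $p<1/4$, put $\Delta=\sqrt{p/n}\le p$ and, for $i\in H$, $\tilde\lambda_i=\min(\lambda_i,p+\Delta)\in[p,1/2]$. Then $1/\lambda_i\le2/\ell(\tilde\lambda_i)$ and $1/\ell(\lambda_i)\le1/\ell(\tilde\lambda_i)$. By (26), and directly for $k=0$,

$$
M_k(\Pi)\le2\sum_{i\in H}\lambda_i\,\ell(\tilde\lambda_i)^{-k}.
$$

At $\lambda=\tilde\lambda_i$ the last factor in (33) is at most $(1+2/n)^n\le e^2$. The second sum in (31) is therefore at most

$$
2e^2\sum_{i\in H}\lambda_i(1-\tilde\lambda_i)^n\le2e^2\big[\epsilon_{\rm M}+(1-p)^ne^{-n\Delta}\big].
$$

Because $np^2>1/4$, we have $n\Delta>1/(2\sqrt p)$ and hence $e^{-n\Delta}\le8p$. The bracket is at most $9\epsilon_{\rm M}$, which completes the proof of (20).
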